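\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\Ec{\mathcal E}\def\Gc{\mathcal G}\def\Lc{\mathcal L}\def\Oc{\mathcal O}\def\Rc{\mathcal R}
\def\one{\mathbf 1}\def\eps{\varepsilon}

\title{Limits to the regularity of the value function in electricity planning\\ with almost sure reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0cm}
\setlength{\parskip}{0.2cm}
\maketitle

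\begin{abstract}
In the planning model of Hernández-Santibáñez, Jofré and Vera, a system operator buys renewable capacity and pays a linear price to damp its volatility, while demand must be met almost surely. The value of this problem is known to be a continuous viscosity solution of a constrained HJB equation. We study how far this regularity can be improved. We keep their budget and Lipschitz assumptions, fix the demand path, and assume that the nodes have positive renewable capacities and independent nonzero noises. For every network, the value is locally Lipschitz in the capacities up to the boundary of the feasible set. It is also a classical solution in the interior, although the equation is degenerate. Our main result is a lower bound, again for every network: near no state where the reliability constraint binds is the gradient Hölder continuous, uniformly in time, with an exponent above $1/2$. The bound has an explicit constant, and a one-node market with constant demand attains both the exponent and the constant. A second one-node market, with a demand peak, shows that the gradient may have no continuous extension to the boundary, and that the Hessian may blow up faster than any power of the inverse reserve.
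\end{abstract}

\section{Introduction}

An electricity system that depends on renewable sources must protect itself against random losses of capacity. Hernández-Santibáñez, Jofré and Vera \cite{HJV} give the \emph{independent system operator} (ISO) two ways to do so. It can invest at a bounded rate, and it can remove any fraction of the volatility at a node for a proportional price. Demand has to be served with probability one through a network with quadratic losses. Under a budget condition and a Lipschitz condition on the dispatch cost, they show that the value function $V$ is continuous and characterize it as a constrained viscosity solution.

The decisions of the ISO, however, are read from derivatives of $V$. Investment compares the gradient with the price of technology, and stabilization depends on the diagonal of the Hessian. One would therefore like to replace continuity by smoothness, above all near the critical states at which demand can only just be met. We find the limits of such an improvement. Our hypotheses, collected in Assumption \ref{A}, are those of \cite{HJV} with nonzero volatility at every node. The noises are independent, and $V$ is regarded as a function of time and of the positive renewable capacities $x$, along a fixed demand path.

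Two improvements hold in every network. The value is locally Lipschitz in $x$ up to the boundary (Proposition \ref{prop:lip}), and it is of class $C^{1,2}$ in the interior (Theorem \ref{th:int}). No convexity of the dispatch cost in the capacities is required. In the opposite direction, consider a critical state that can be relieved by adding capacity at node $i$ alone. We prove that, as $(t,x)$ approaches this state and $r\downarrow0$,
\[
\limsup\ \frac{\partial_iV(t,x+re_i)-\partial_iV(t,x)}{\sqrt r}\ \ge\ \frac{h^i_\alpha}{\sqrt\beta}.
\]
Here $h^i_\alpha$ is the price of stabilization and $\beta$ is the largest rate at which the reserve of the node can be rebuilt. It follows that a $C^{1,\gamma}$ estimate with $\gamma>1/2$ fails near \emph{every} critical state of \emph{every} network, however smooth the data are (Theorem \ref{th:low}). The inequality is an equality in a one-node market (Theorem \ref{th:const}). In the worst case much more is lost: at a demand peak the gradient can be discontinuous (Theorem \ref{th:peak}). Thus, up to the boundary, $V(t,\cdot)$ is always locally Lipschitz, is not always $C^1$ uniformly in time, and is never uniformly better than $C^{1,1/2}$.

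The viscosity theory of state constraints goes back to Soner \cite{Soner}, whose device of delaying a control we use for the Lipschitz bound. Lasry and Lions \cite{LL} described the boundary behavior when the noise is fixed and the drift is unbounded. For controlled volatility, Katsoulakis \cite{Kat} and Bouchard and Nutz \cite{BN} obtained continuity and uniqueness, and Ishii and Loreti \cite{IL} also obtained Hölder and Lipschitz estimates. Proposition \ref{prop:lip} is a result of the latter kind, and we claim no new idea for it. Finer information is available for particular problems that reduce to one state variable. Interior smoothness and a square-root behavior near the constraint are familiar from consumption problems with a borrowing limit; see Duffie, Fleming, Soner and Zariphopoulou \cite{DFSZ} and El Karoui and Jeanblanc-Picqué \cite{EJ}. Bai and Miao \cite{BM} recently constructed classical solutions of a degenerate scalar exit problem by a Legendre transform. Those arguments rest on ordinary differential equations or on convex duality. Our lower bound holds in any dimension, for a moving non-smooth boundary and a possibly non-convex value function.

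In the interior, the theory of Evans and Krylov \cite{K87,Wang} needs uniform parabolicity, which fails here because the noise can be switched off. The second derivative bounds for degenerate Bellman equations, as in Krylov \cite{K80} and Zhou \cite{Zhou}, need at least a one-sided bound on the second derivatives of the cost. A merit-order cost has kinks of the wrong sign. We use instead the linear price of stabilization, through a two-point maximum principle in the tradition of Kruzhkov, of Ishii and Lions \cite{IshiiLions}, and of Andrews and Clutterbuck \cite{AC}. The last of these works is the closest. It shows that the scalar equation $q_t=a(q_x)q_{xx}$ regularizes bounded periodic data exactly when $\int sa(s)\,ds$ diverges at both infinities. With one node, the equation for $\partial_xV$ has $a(s)$ of order $s^{-2}$ as $s\to+\infty$, which is the borderline case. To handle several variables, a Lipschitz source and localization, we apply the maximum principle to the first-order Taylor remainder, with a new barrier.

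Section \ref{sec:model} recalls the model. Section \ref{sec:pos} contains the two positive results and Section \ref{sec:low} the lower bound. The examples are in Section \ref{sec:ex}, and Appendix \ref{app} proves the interior estimates.

\textbf{Notations:} The canonical basis of $\R^N$ is $(e_i)$, and $\one=\sum_ie_i$. Inequalities and positive parts of vectors are taken coordinatewise. We write $\partial_i,\partial_{ii}$ for derivatives in $x^i$, $\nabla$ for the gradient in $x$, and $K^\circ$ for the interior of a set $K$. The constant $C$ may change from line to line.

\section{The planning problem}\label{sec:model}

We use the model of \cite[Section 5]{HJV}, in which the operational variables have already been eliminated.

\textbf{Network:} There are $N$ nodes. Line $e$ has resistance $r^e>0$ and finite flow limits $\underline\phi^e\le\overline\phi^e$. The lines at node $i$ form the set $E_i$, and $\mathrm{sgn}(e,i)=\pm1$ records their orientation. Capacities $Q\geq0$ can serve demands $D$ exactly when $Q-D$ belongs to
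\[
\Gc:=\Big\{z\in\R^N:\ \exists\phi\in[\underline\phi,\overline\phi],\quad z^i+\sum_{e\in E_i}\Big(\mathrm{sgn}(e,i)\phi^e-\frac{r^e}2(\phi^e)^2\Big)\ge0\ \text{ for all }i\Big\}.
\]
This set is nonempty, closed, convex and bounded from below, and $\Gc+\R^N_+=\Gc$.

\textbf{Demand and capacity process:} Demand is a given path $D_t=D_0+\int_0^tp(s)ds\in\R^N_+$, $t\in[0,T]$, with $p$ Lipschitz. Capacity is $\hat Q+X$, where $\hat Q\in\R^N_+$ is non-renewable. The renewable part starts from $X_t=x\in(0,\infty)^N$ and follows
\[
dX^i_s=\mu^i_s\,ds+v^i_s\,dW^i_s,\qquad v^i_s=\sigma^iX^i_s(1-\alpha^i_s).
\]
The Brownian motions $W^i$ are independent, as in the Hamiltonian of \cite{HJV}. The controls are predictable with respect to the increments of $W$ after $t$, with $\alpha_s\in[0,1]^N$ and $\mu_s\in U_{\bar\mu}:=\{\mu\in\R^N_+:h_\mu\cdot\mu\le\bar\mu\}$. The state stays in $(0,\infty)^N$. Equivalently, the control is a pair $(\mu,v)$ with $0\le v^i_s\le\sigma^iX^i_s$. It is \emph{admissible} if almost surely $X_s\in K_s:=\Gc+D_s-\hat Q$ for all $s\in[t,T]$.

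\textbf{Costs:} Let $\mathsf C(Q,D)\ge0$ be the least production cost $\sum_ic^i(q^i,Q^i)$ over $q\in[0,Q]$ with $q-D\in\Gc$. Investment costs $h_\mu\cdot\mu$ and stabilization costs $\sum_ih^i_\alpha\sigma^iX^i\alpha^i$. With $f(s,x):=\mathsf C(\hat Q+x,D_s)+\sum_ih^i_\alpha\sigma^ix^i$, the value is
\[
V(t,x):=\inf_{(\mu,v)\text{ admissible}}\E\Big[\int_t^T\big(f(s,X_s)+h_\mu\cdot\mu_s-h_\alpha\cdot v_s\big)ds\Big].
\]
The integrand is nonnegative. The following assumption is in force throughout.

\begin{assumption}\label{A}
$(i)$ The constants $\sigma^i,h^i_\mu,h^i_\alpha$ are positive.
$(ii)$ $\bar\mu>\max_{s\in[0,T]}h_\mu\cdot p(s)^+$.
$(iii)$ The function $\mathsf C$ is Lipschitz on the set of feasible pairs $(Q,D)$.
\end{assumption}

Items $(ii)$ and $(iii)$ come from Assumptions 4 and 5 of \cite{HJV}. The only addition is $\sigma^i\neq0$.

\textbf{HJB equation:} The sets of interior states and of \emph{critical} states are
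\[
\Oc:=\{(t,x)\in(0,T)\times(0,\infty)^N:x\in K_t^\circ\},\qquad
\Sigma:=\{(t,x)\in(0,T)\times(0,\infty)^N:x\in\partial K_t\}.
\]
The set $\Sigma$ is nonempty exactly when, at some time in $(0,T)$, the capacity $\hat Q$ alone cannot serve the demand. Put
\[
H(q):=\min_{\mu\in U_{\bar\mu}}\mu\cdot(q+h_\mu),\qquad F_i(y,w):=\min_{0\le v\le\sigma^iy}\Big\{\frac12v^2w-h^i_\alpha v\Big\}.
\]
The functions $H$ and $F_i(y,\cdot)$ are nonpositive, concave and Lipschitz, and $F_i(y,\cdot)$ is nondecreasing. Moreover,
\begin{equation}\label{F}
F_i(y,w)\ge-\frac{(h^i_\alpha)^2}{2w}\quad\text{for }w>0,\qquad\text{with equality if }w\ge\frac{h^i_\alpha}{\sigma^iy}.
\end{equation}
The equation of the problem is
\begin{equation}\label{HJB}
\Ec[u]:=\partial_tu+\sum_{i=1}^NF_i(x^i,\partial_{ii}u)+H(\nabla u)+f=0.
\end{equation}

\begin{theorem}[{\cite[Proposition 4.2, Theorems 4.10 and 5.4]{HJV}}]\label{th:HJV}
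The function $V$ is continuous on $\{(t,x)\in[0,T]\times(0,\infty)^N:x\in K_t\}$ and vanishes at $t=T$. Let $\varphi\in C^{1,2}$. Then $\Ec[\varphi]\ge0$ at every local maximum of $V-\varphi$ in $\Oc$ (subsolution property), and $\Ec[\varphi]\le0$ at every local minimum of $V-\varphi$ relative to $\Oc\cup\Sigma$ (supersolution property). For $s<t\le T$,
\begin{equation}\label{DPP}
V(s,x)\ge\inf_{(\mu,v)\text{ admissible}}\E\Big[\int_s^t\big(f(\tau,X_\tau)+h_\mu\cdot\mu_\tau-h_\alpha\cdot v_\tau\big)d\tau+V(t,X_t)\Big].
\end{equation}
\end{theorem}

We have stated this result along a fixed demand path. That form is obtained by applying the general Theorem 4.10 of \cite{HJV} to the state $(s,x)$ and the set $\{(s,x):x\in K_s\}$, after a Lipschitz extension of the data. As in their Proposition 5.2, its hypotheses are verified by the safe control
\begin{equation}\label{safe}
v=0,\qquad\mu=\mu^0_s:=p(s)^++2\eps_0\one,
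\end{equation}
where $\eps_0>0$ is fixed so that $\mu^0_s\in U_{\bar\mu}$ for all $s$.

\section{Regularity that holds in every network}\label{sec:pos}

\subsection{Lipschitz continuity up to the boundary}

\begin{proposition}\label{prop:lip}
Under Assumption \ref{A}, $V(t,\cdot)$ is Lipschitz on bounded subsets of $K_t\cap(0,\infty)^N$, uniformly in $t$.
\end{proposition}

\begin{proof}
If $y\ge x$, a pair $(\mu,v)$ admissible from $x$ is admissible from $y$. Hence $V(t,y)\le V(t,x)+C|y-x|$. Any two states satisfy $x+r\one\ge y$ with $r=\max_i|x^i-y^i|$, and the domain is convex. It therefore suffices to prove, for small $r>0$,
\begin{equation}\label{delay}
V(t,x)\le V(t,x+r\one)+C(1+|x|)r.
\end{equation}
Choose $\delta>0$ such that each $p^j$ oscillates by at most $\eps_0$ on intervals of length $2\delta$. Divide $[t,T]$ into $n=\lceil T/\delta\rceil$ equal intervals $[s_k,s_{k+1}]$, $0\le k<n$. Define
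\[
\Theta_{-1}=0,\qquad\eps_0\tau_k=r+(\|p\|_\infty+\eps_0)\Theta_{k-1},\qquad\Theta_k=\Theta_{k-1}+\tau_k.
\]
Then $\Theta_{n-1}\le Cr\le\delta$ for small $r$.

Take an admissible control from $x+r\one$. Starting from $x$, execute it with a pause of length $\tau_k$ inserted at each $s_k$, and stop at time $T$. During that pause use $v=0$ and $\mu=\mu^0_{s_k}$. The original control, and its state $X$, are driven by the Brownian motion obtained by deleting the increments of $W$ during the pauses. For $s\in[s_k,s_{k+1}]$ with $s+\Theta_k\le T$, the new state $Y$ satisfies
\[
Y_{s+\Theta_k}-X_s=\sum_{j\le k}\tau_j\mu^0_{s_j}-r\one\ \ge\ \Theta_k\big(p(s_k)^++\eps_0\one\big)\ \ge\ (D_{s+\Theta_k}-D_s)^+.
\]
So the bounds on $v$ and the state constraint hold between pauses. During a pause, $Y-D$ is nondecreasing, so the constraint holds there too. The pauses cost at most $C(1+|x|)r$ in expectation. The shifts in time and space cost at most $Cr$, and the discarded final part has nonnegative cost. This proves \eqref{delay}.
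\end{proof}

\subsection{Classical solution in the interior}

We use the following form of the Evans--Krylov theorem; see \cite[Chapter 6]{K87}, \cite{Wang} and \cite[Section 9]{CKS}. A \emph{cylinder} is the product of a bounded open time interval and an open ball. Its parabolic boundary consists of the lateral and terminal faces.

\begin{quote}
(EK) Consider $\partial_tu+\inf_a\{\sum_iA^i_a\partial_{ii}u+b_a\cdot\nabla u+f_a\}=0$ in a cylinder. Suppose that the coefficients are bounded and Lipschitz in $(t,x)$, uniformly in $a$, and that $\inf A^i_a>0$. Then each continuous datum on the parabolic boundary determines a unique continuous viscosity solution. This solution is $C^{1,2}$ inside the cylinder, with locally Hölder continuous derivatives.
\end{quote}

The minimizer in $F_i(x^i,w)$ is $\min\{\sigma^ix^i,h^i_\alpha/w^+\}$, with $h^i_\alpha/0=\infty$. So \eqref{HJB} degenerates only where some $\partial_{ii}V$ is $+\infty$. The next result, proved in Appendix \ref{app}, excludes this in $\Oc$.

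\begin{proposition}\label{prop:semi}
Under Assumption \ref{A}, every point of $\Oc$ lies in a cylinder on which, for some $M>0$ and every $i$, the function $V-\frac M2(x^i)^2$ is concave in $x^i$.
\end{proposition}

\begin{theorem}\label{th:int}
Under Assumption \ref{A}, $V\in C^{1,2}(\Oc)$ and \eqref{HJB} holds at every point of $\Oc$. In particular, the volatility that minimizes the Hamiltonian,
\[
v^{\star,i}=\min\big\{\sigma^ix^i,\ h^i_\alpha/(\partial_{ii}V)^+\big\},
\]
is continuous and positive on $\Oc$.
\end{theorem}

\begin{proof}
Take a cylinder as in Proposition \ref{prop:semi}, with closure in $\Oc$. Fix $v_0>0$ smaller than every $h^i_\alpha/M$ and every $\sigma^ix^i$ on it. Let $\tilde\Ec$ be obtained from $\Ec$ by restricting each $v$ to $[v_0,\sigma^ix^i]$. Since $\tilde\Ec\ge\Ec$, the function $V$ is a subsolution for $\tilde\Ec$. If $\varphi$ touches $V$ from below, then $\partial_{ii}\varphi\le M$ at the contact point, so $\tilde\Ec[\varphi]=\Ec[\varphi]\le0$ there. Thus $V$ is a viscosity solution for $\tilde\Ec$. Writing $v=v_0+a^i(\sigma^ix^i-v_0)$ with $a^i\in[0,1]$, we see that (EK) applies.
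\end{proof}

\begin{remark}
The proof applies to any continuous local viscosity solution of \eqref{HJB} with Lipschitz $f$. This local statement is at the limit of its validity in two respects. Let $N=1$, $\gamma\in(0,1)$ and $u=|x-1|^{2-\gamma}$, which is not $C^{1,1}$. Near $x=1$ we have $H(u')=0$.

$(i)$ By \eqref{F}, $u$ solves \eqref{HJB} near $x=1$ with $f$ a positive multiple of $|x-1|^\gamma$. So no Hölder condition can replace the Lipschitz condition on $f$.

$(ii)$ Replace $h_\alpha v$ by $h_\alpha v^\theta$ in $F$, where $\theta=2/(1+\gamma)\in(1,2)$. Then $F$ is a negative multiple of $w^{-1/\gamma}$ for large $w$, and $u$ is a solution with $f$ a multiple of $|x-1|$. So the linear price matters too.

In both cases the viscosity inequalities hold at $x=1$. No test function touches $u$ from above there, while one touching from below has vanishing first derivatives, and $F\le0=f(1)$.
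\end{remark}

\section{A lower bound at the critical states}\label{sec:low}

\begin{definition}
Node $i$ is \emph{pivotal} at $(t_0,x_0)\in\Sigma$ if $x_0+e_i\in K_{t_0}^\circ$. Its \emph{reserve} is
\[
m(t,x):=\sup\{r\in\R:x-re_i\in K_t\}.
\]
\end{definition}

The reserve is a concave nondecreasing function of $x-D_t$, and $m(t,x+re_i)=m(t,x)+r$. For a pivotal node it is finite near $(t_0,x_0)$, hence Lipschitz there. Locally, $\Oc=\{m>0\}$ and $\Sigma=\{m=0\}$. Every $n$ in the superdifferential $\partial m$ of $m$ in $x$ satisfies $n\ge0$ and $n^i=1$. We set
\[
\beta:=\max\big\{n\cdot(\mu-p(t_0)):\ n\in\partial m(t_0,x_0),\ \mu\in U_{\bar\mu}\big\}.
\]
This number is positive by \eqref{safe}. Where $m$ is differentiable, it is the fastest rate at which investment can raise the reserve.

\begin{proposition}\label{prop:low}
Let Assumption \ref{A} hold and let node $i$ be pivotal at $(t_0,x_0)\in\Sigma$. Then
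\begin{equation}\label{low}
\limsup_{\Oc\ni(t,x)\to(t_0,x_0),\ r\downarrow0}\frac{\partial_iV(t,x+re_i)-\partial_iV(t,x)}{\sqrt r}\ \ge\ \frac{h^i_\alpha}{\sqrt\beta}.
\end{equation}
Consequently, as $(t,x)\to(t_0,x_0)$ in $\Oc$,
\[
\limsup\sqrt m\,\partial_{ii}V\ge\frac{h^i_\alpha}{2\sqrt\beta},\qquad\liminf\frac{v^{\star,i}}{\sqrt m}\le2\sqrt\beta.
\]
\end{proposition}

\begin{proof}
A bound $\partial_{ii}V\le A/(2\sqrt m)$, with $A>0$, would bound the quotient in \eqref{low} by $A$. So the last two claims follow from \eqref{low} and the formula for $v^\star$.

Take $i=1$, and write $h=h^1_\alpha$ and $x=(y,x')$. Suppose that \eqref{low} fails. Then there are $0<A_0<A$ and $\beta'>\beta$ with $A^2\beta'<h^2$, and a small $\rho>0$, such that the compact set
\[
\Rc:=\{|t-t_0|^2+|x'-x_0'|^2\le\rho^2,\ 0\le m\le\rho\}\subseteq\Oc\cup\Sigma
\]
has two properties. First, $n\cdot(\mu-p(t))\le\beta'$ for $(t,x)\in\Rc$, $n\in\partial m(t,x)$ and $\mu\in U_{\bar\mu}$. Second,
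\begin{equation}\label{contra}
\partial_1V(t,z,x')-\partial_1V(t,y,x')\le A_0\sqrt{z-y}
\end{equation}
whenever $y<z$ and both points lie in $\Rc\cap\Oc$.

\textbf{Step 1: a pair of points close to the boundary.} By Proposition \ref{prop:lip}, $|\partial_1V|\le L$ on $\Rc\cap\Oc$ for some $L$. Put
\[
\chi(t,x'):=\frac{2L+1}{\rho^2}\big(|t-t_0|^2+|x'-x'_0|^2\big),\qquad S:=\sup_{\Rc\cap\Oc}\big(\partial_1V-A\sqrt m-\chi\big)\in[-L,L].
\]
For $\eta\in(0,1)$ define
\[
\psi(m):=\tfrac23Am^{3/2},\qquad G:=V-\psi(m)-(\chi+S-\eta)y.
\]
By the definition of $S$, the derivative $\partial_1G$ is positive somewhere in $\Rc\cap\Oc$. It is negative on the lateral face $\{\chi=2L+1\}$. Letting the lower point in \eqref{contra} tend to $\Sigma$ gives $\partial_1V-\chi\le S+A_0\sqrt m$, that is,
\begin{equation}\label{G1}
\partial_1G\le\eta-(A-A_0)\sqrt m.
\end{equation}
Maximize $G(t,z,x')-G(t,y,x')$ over pairs of points of $\Rc$ with $y\le z$. The maximum is positive. It is therefore attained off the lateral face, at points $P_-=(\bar t,\bar y,\bar x')$ and $P_+=(\bar t,\bar z,\bar x')$ with $r:=\bar z-\bar y>0$. Write $m_\pm=m(P_\pm)$ and $\Delta=\sqrt{m_+}-\sqrt{m_-}>0$.

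Since $z$ can be decreased, $\partial_1G(P_+)\ge0$. Then \eqref{G1} gives
\begin{equation}\label{small}
\sqrt{m_+}\le\frac\eta{A-A_0},\qquad r=m_+-m_-\le\frac{2\eta}{A-A_0}\,\Delta.
\end{equation}
For small $\eta$ we thus have $m_+<\rho$, and $z$ can move in both directions. Hence
\begin{equation}\label{upper}
\partial_1V(P_+)=A\sqrt{m_+}+\chi+S-\eta,\qquad\partial_{11}V(P_+)\le\psi''(m_+).
\end{equation}

\textbf{Step 2: a test function at $P_-$.} Let $\bar x=(\bar y,\bar x')$, choose $n\in\partial m(P_-)$, and put
\[
\ell(t,x):=m_-+n\cdot(x-\bar x-D_t+D_{\bar t})\ \ge\ m(t,x).
\]
If $m_->0$, let $\psi_k=\psi$. If $m_-=0$, let $\psi_k(m)=km^2/2$ with $k\ge\psi''(m_+)$; this lies below $\psi$ for small $m\geq0$. Define
\[
\varphi(t,y,x'):=V(t,\bar z,x')-\psi\big(\ell(t,\bar z,x')\big)+\psi_k\big(\ell(t,y,x')\big)-(\chi+S-\eta)(\bar z-y).
\]
Since $P_+\in\Oc$, Theorem \ref{th:int} shows that $\varphi$ is $C^{1,2}$ near $P_-$. We have $\ell(t,\bar z,x')=\ell(t,y,x')+\bar z-y$, and the map $m\mapsto\psi(m+\bar z-y)-\psi(m)$ is nondecreasing. Therefore, near $P_-$ in $\Oc\cup\Sigma$,
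\[
(\varphi-V)(t,y,x')\le G(t,\bar z,x')-G(t,y,x'),
\]
with equality at $P_-$. So $V-\varphi$ has a local minimum at $P_-$, and $\Ec[\varphi](P_-)\le0$.

\textbf{Step 3: subtracting the equations.} Below, $O(r)$ is uniform in $\eta$ and $k$. Using \eqref{upper} and $\psi_k''(m_-)\ge\psi''(m_+)$, we find
\begin{align*}
\partial_t\varphi(P_-)&=\partial_tV(P_+)+A\Delta\,n\cdot p(\bar t)+O(r),&
\nabla\varphi(P_-)&=\nabla V(P_+)-A\Delta\,n+O(r),\\
\partial_{jj}\varphi(P_-)&\ge\partial_{jj}V(P_+)-O(r)\quad(j\ne1),&
\partial_{11}\varphi(P_-)&=\psi_k''(m_-).
\end{align*}
For any $q$ we have $H(q-A\Delta n)-H(q)\ge-A\Delta\max_{\mu\in U_{\bar\mu}}n\cdot\mu$. Subtracting $\Ec[V](P_+)=0$ from $\Ec[\varphi](P_-)\le0$ now yields
\[
0\ \ge\ F_1\big(\bar y,\psi_k''(m_-)\big)-F_1\big(\bar z,\psi''(m_+)\big)-A\beta'\Delta-Cr.
\]
Recall that $\psi''(m)=A/(2\sqrt m)$. By \eqref{F}, the first term is at least $-h^2\sqrt{m_-}/A$, after letting $k\to\infty$ if $m_-=0$. For small $\eta$, \eqref{F} and \eqref{small} give $F_1(\bar z,\psi''(m_+))=-h^2\sqrt{m_+}/A$. Dividing by $\Delta$ and using \eqref{small}, we obtain
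\[
0\ge h^2/A-A\beta'-C\eta.
\]
This is false for small $\eta$, because $A^2\beta'<h^2$.
\end{proof}

At a corner of the feasible set there may be no pivotal node. A lower bound holds there nevertheless.

\begin{theorem}\label{th:low}
Let Assumption \ref{A} hold, let $(t_0,x_0)\in\Sigma$, and set $\bar\beta:=\max_{\mu\in U_{\bar\mu}}\sum_j(\mu^j-p^j(t_0))^+$. For every neighborhood $\mathcal N$ of $(t_0,x_0)$,
\[
\sup_{\substack{(t,x),(t,y)\in\mathcal N\cap\Oc\\x\ne y}}\frac{|\nabla V(t,x)-\nabla V(t,y)|}{|x-y|^{1/2}}\ \ge\ \frac{\min_ih^i_\alpha}{\sqrt{\bar\beta}}.
\]
If the exponent $1/2$ is replaced by any $\gamma>1/2$, the supremum is infinite.
\end{theorem}

\begin{proof}
The boundary of $K_{t_0}$ is locally the graph of a convex function, so points with a unique supporting hyperplane are dense in it. We may thus assume that $x_0$ is such a point. Its inner normal $n$ is nonnegative. Normalize it, and choose $i$, so that $n^i=\max_jn^j=1$.

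Node $i$ is pivotal. Otherwise $x_0+e_i\in\partial K_{t_0}$, and an inner normal $n'\ge0$ at that point satisfies $n'\cdot(-e_i)\ge0$. Then $n'\cdot e_i=0$, so $n'$ is also an inner normal at $x_0$, which contradicts uniqueness.

Every element of $\partial m(t_0,x_0)$ is an inner normal whose $i$-th coordinate is $1$, so it equals $n$. Hence $\beta\le\bar\beta$, and Proposition \ref{prop:low} gives the first claim. Applying that claim to shrinking neighborhoods gives the second.
\end{proof}

\section{Two one-node markets}\label{sec:ex}

In this section $N=1$, so that $K_t=[D_t-\hat Q,\infty)$. In both examples $f$ is convex in $x$. The dynamics and the constraints are linear in $(x,\mu,v)$, so $V(t,\cdot)$ is convex as well.

\subsection{Constant demand: the lower bound is attained}

Let demand be a constant $D$ with $a:=D-\hat Q>0$. We take the two-technology cost of \cite[Section 2]{HJV},
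\begin{equation}\label{merit}
\mathsf C(\hat Q+x,D)=c_RD+(c_{NR}-c_R)(D-x)^+,\qquad0<c_R\le c_{NR}\le c_R+h_\alpha\sigma.
\end{equation}
Assumption \ref{A} holds for all positive $\sigma,h_\mu,h_\alpha,\bar\mu$. The dispatch cost is nonincreasing in $x$, while $f$ is nondecreasing with slope at most $h_\alpha\sigma$. Here $\Sigma=(0,T)\times\{a\}$, $\beta=\bar\mu/h_\mu$ and $H(q)=\beta\min\{q+h_\mu,0\}$.

\begin{theorem}\label{th:const}
In the constant-demand market with cost \eqref{merit}, the investment region $\mathcal I:=\{(t,x)\in\Oc:\partial_xV<-h_\mu\}$ contains the intersection of $\Oc$ with a neighborhood of $\Sigma$. Moreover,
\[
|\partial_xV(t,x)-\partial_xV(t,y)|\le\frac{h_\alpha}{\sqrt\beta}\,|x-y|^{1/2}\qquad\text{for }(t,x),(t,y)\in\mathcal I.
\]
In particular, \eqref{low} is an equality at every point of $\Sigma$.
\end{theorem}

\begin{proof}
\textbf{Step 1: $\partial_tV$ is nondecreasing in $x$.} The problem is autonomous, so we start all processes at time $0$ and vary the horizon. Let $x<y$ and $\tau<\tau'$. Take an admissible state $X$ from $x$ with horizon $\tau'$, and an admissible state $Y$ from $y$ with horizon $\tau$. Continue $Y$ up to $\tau'$ with $\mu=\alpha=0$, and exchange the controls at the first meeting time of $X$ and $Y$.

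Since $Y\ge X\ge a$ before the meeting, this produces an admissible state from $y$ with horizon $\tau'$ and one from $x$ with horizon $\tau$. The total cost on $[0,\tau]$ is unchanged. On $(\tau,\tau']$, the new process pays only the dispatch cost at $Y\ge X$ before the meeting, and it pays the cost of $X$ afterwards. Hence
\[
V(T-\tau',y)+V(T-\tau,x)\le V(T-\tau',x)+V(T-\tau,y).
\]
This proves the claim. It also shows that $\partial_xV$ is nondecreasing in $t$.

\textbf{Step 2: the Hölder bound.} Let $(t,x)\in\mathcal I$ and $a<y<x$. For $\xi\in[y,x]$, put $z(\xi)=\partial_xV(t,\xi)-\partial_xV(t,y)$. By convexity, $(t,\xi)\in\mathcal I$ and $z'\ge0$. Subtract \eqref{HJB} at $y$ from \eqref{HJB} at $\xi$. Step 1, the monotonicity of $f$ and $F\le0$ give
\[
\beta z(\xi)\le-F(\xi,z'(\xi)).
\]
Multiplying by $2z'$ and using \eqref{F}, we get $\beta(z^2)'\le h_\alpha^2$. Integration from $y$ to $x$ proves the bound.

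\textbf{Step 3: investment near $\Sigma$.} By convexity of $V$ and continuity of $\partial_xV$ in $\Oc$, it suffices to show that $\mathcal I$ meets every time section. Suppose that it misses the time $t_1\in(0,T)$, and put $\tau=T-t_1$. By Step 1, $\partial_xV\ge-h_\mu$ for all $t\in[t_1,T)$.

Let $\varphi\in C^1$ touch $V(\cdot,a)$ from below at a time in $(t_1,T)$. For any $\eps,k>0$, the function
\[
\varphi(t)-(h_\mu+\eps)(x-a)+k(x-a)^2
\]
then touches $V$ from below, locally in $\Oc\cup\Sigma$. The supersolution property gives $\varphi'-\beta\eps-h_\alpha^2/(4k)+f(a)\le0$, and so $\varphi'\le-f(a)$. Thus $V(t,a)+tf(a)$ is nonincreasing on $[t_1,T]$, and $V(t_1,a)\ge\tau f(a)$.

Now integrate \eqref{HJB} in time at $x=a+m$. The term $H$ vanishes, so
\[
\int_{t_1}^T-F(x,\partial_{xx}V)\,dt=\tau f(x)-V(t_1,x)\le bm,\qquad b:=\tau h_\alpha\sigma+h_\mu.
\]
For small $m$ we may choose $v=\lambda m$ in the definition of $F$, with $\lambda=2b/(h_\alpha\tau)$. This gives
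\[
\int_{t_1}^T\partial_{xx}V(t,a+m)\,dt\ge\frac{2b}{\lambda^2m}.
\]
The right side is not integrable at $m=0$. The left side is, by Tonelli's theorem and Proposition \ref{prop:lip}. This is a contradiction.
\end{proof}

\subsection{Peak demand: the gradient is discontinuous}

Consider the data
\begin{equation}\label{peak}
T=2,\quad\sigma=h_\alpha=1,\quad\hat Q=0,\quad c(q,Q)=q,\quad D_t=1-\tfrac12(t-1)^2,\quad\bar\mu=2h_\mu.
\end{equation}
Assumption \ref{A} holds for every $h_\mu>0$, and $U_{\bar\mu}=[0,2]$. We will show that, just before the peak, the marginal value of capacity changes abruptly across the level $x=1$.

Put $u(t,x):=V(t,x)-\int_t^2D_s\,ds-(2-t)x$. This function is convex in $x$, and $u(2,\cdot)=0$. The control $\mu=v=0$ shows that, for $s<t$,
\begin{equation}\label{freeze}
u(s,x)\le u(t,x)\qquad\text{if }x\ge\max_{[s,t]}D.
\end{equation}
For the opposite direction we write expected volatility as a covariance with Brownian motion, a device also used in martingale transport \cite{BBHK}.

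\begin{lemma}\label{lem:gain}
For the data \eqref{peak} there is a constant $C_0$, independent of $h_\mu$, with the following property. Let $0<s<t\le2$, $x\in[D_s,2]$, $k\in(0,1]$ and $\ell\le h_\mu/2-2$. If $u(t,y)\ge u(t,1)-\ell(y-1)$ for all $y\ge D_t$, then
\[
u(s,x)\ge u(t,1)-\ell(x-1)+\frac{h_\mu}2(D_t-x)^+-2k(x-D_t)^+-C_0(t-s)e^{-k^2/(4(t-s))}.
\]
\end{lemma}

\begin{proof}
For an admissible control from $(s,x)$, let $I=\E\int_s^t\mu_\tau d\tau$ and $M=\int_s^tv_\tau dW_\tau$. Since $X_t\ge D_t$ and $\E M=0$,
\[
I\ge(D_t-x)^+,\qquad\E|M|=2\E M^-\le2I+2(x-D_t)^+.
\]
Let $\theta$ be the minimum of $t$ and the first time after $s$ at which $|W-W_s|=k$. Then $\P(\theta<t)\le2e^{-k^2/(2(t-s))}$. Also $v\le X$, and the $L^2$ norm of $\sup X$ is bounded by a numerical constant. The Itô isometry and the Cauchy--Schwarz inequality give
\[
\E\int_s^tv_\tau d\tau=\E[M(W_\theta-W_s)]+\E\int_\theta^tv_\tau d\tau\le k\,\E|M|+C_0(t-s)e^{-k^2/(4(t-s))}.
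\]
Since $\E X_\tau\ge x$, inequality \eqref{DPP} and the hypothesis on $u(t,\cdot)$ imply
\[
u(s,x)\ge\inf\Big\{h_\mu I-\E\int_s^tv_\tau d\tau+u(t,1)-\ell(x+I-1)\Big\}.
\]
After inserting the previous bounds, the coefficient of $I$ is $h_\mu-\ell-2k\ge h_\mu/2$. The claim follows.
\end{proof}

\begin{theorem}\label{th:peak}
Consider the data \eqref{peak} with $h_\mu$ sufficiently large. For all small $\tau>0$, with $d=e^{-1/(4\tau)}$,
\[
\partial_xV(1-\tau,1+d)-\partial_xV(1-\tau,1-d)\ge1,\qquad\max_{|x-1|\le d}\partial_{xx}V(1-\tau,x)\ge e^{1/(4\tau)}.
\]
Hence $\partial_xV$ has no limit at $(1,1)\in\Sigma$. Moreover, with $m=x-D_t$, the function $m^\gamma\partial_{xx}V$ is unbounded near this point for every $\gamma>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the slope at the peak is bounded independently of $h_\mu$.} For $j\ge0$, put $t_j=1+2^{-j}$ and $\delta_j=1-D_{t_j}=4^{-j}/2$, and define
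\[
S_j:=\frac{u(t_j,1-\delta_j)-u(t_j,1)}{\delta_j},\qquad\eta_j:=8\cdot2^{-j/4}+4C_02^j\exp(-2^{j/2-1}).
\]
The sum $S_*:=\sum_j\eta_j$ is finite and does not depend on $h_\mu$. Take $h_\mu\ge2S_*+8$. We show by induction that $S_j\le\sum_{l<j}\eta_l$, starting from $S_0=0$.

By convexity, $u(t_j,\cdot)$ has a supporting line at $1$ of slope $-\ell_j$, with $\ell_j\le S_j\le S_*$. Lemma \ref{lem:gain} with $k=2^{-j/4}$ yields
\[
u(t_{j+1},1)\ge u(t_j,1)-\eta_j\delta_{j+1}.
\]
By \eqref{freeze} and convexity,
\[
u(t_{j+1},1-\delta_{j+1})\le u(t_j,1-\delta_{j+1})\le u(t_j,1)+S_j\delta_{j+1}.
\]
Thus $S_{j+1}\le S_j+\eta_j$, which completes the induction. Letting $j\to\infty$ in the supporting inequality, we obtain
\[
u(1,y)\ge u(1,1)-S_*(y-1)\qquad\text{for }y\ge1.
\]

\textbf{Step 2: before the peak.} Let $s=1-\tau$. For small $\tau$ we have $1-d>D_s$. Apply Lemma \ref{lem:gain} at $x=1\pm d$, with $t=k=1$ and $\ell=S_*$. By \eqref{freeze}, $u(s,1)\le u(1,1)$. Therefore, if $2C_0\tau\le1$,
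\[
u(s,1+d)+u(s,1-d)-2u(s,1)\ge\Big(\frac{h_\mu}2-2-2C_0\tau\Big)d\ge d.
\]
Both inequalities follow, because $V(s,\cdot)$ is convex and $C^2$ on $[1-d,1+d]$. The last assertion holds because $m\sim\tau^2/2$ on this interval.
\end{proof}

\section{Conclusions and future work}

Under Assumption \ref{A}, the continuous viscosity solution of \cite{HJV} is classical at every interior state, and full stabilization never minimizes the Hamiltonian there. This smoothness cannot be carried to the critical states. The exponent $1/2$ for the gradient is a ceiling in every network, and a smooth demand peak can destroy even its continuity. In particular, when $\Sigma$ is nonempty, an error analysis of a numerical scheme cannot assume a bounded Hessian.

Some questions remain open. Inequality \eqref{low} concerns an upper limit, and we have shown that its constant is attained only for one node. We do not know the exact constant in a general network. Correlated noises, nodes without volatility, and the well-posedness of the closed-loop equation up to $\Sigma$ are not treated here.

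\appendix
\section{Interior estimates}\label{app}

We prove Proposition \ref{prop:semi}. Fix a cylinder $Z$ with closure in $\Oc$. Constants may depend on $Z$ and on the data, but not on the small parameter $\eps$.

\subsection{Approximation by smooth solutions}

We can write $F_i(y,w)=s\,\Gamma_i(sw)$ with $s=\sigma^iy$, where $\Gamma_i$ is the concave $C^1$ function
\[
\Gamma_i(z)=z/2-h^i_\alpha\quad(z\le h^i_\alpha),\qquad\Gamma_i(z)=-(h^i_\alpha)^2/(2z)\quad(z\ge h^i_\alpha).
\]
Let $\Gamma_i^\eps$ be smooth, concave and equal to $\Gamma_i$ outside $(h^i_\alpha-\eps,h^i_\alpha+\eps)$. To construct it, cut off $\Gamma_i''$ smoothly near $h^i_\alpha$, and restore the removed part by a smooth bump with the same mass and barycenter. Define
\[
F_i^\eps(y,w):=s_\eps\Gamma_i^\eps(s_\eps w)+\eps w/2,\qquad s_\eps:=\sqrt{s^2-\eps}.
\]
This function is smooth, concave in $w$, and converges locally uniformly to $F_i$. It has the following properties.
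\begin{itemize}
\item[(a)] $\eps/2\le\partial_wF_i^\eps\le s^2/2$, and $F_i^\eps=s^2w/2-h^i_\alpha s_\eps$ for $w\le0$.
\item[(b)] There is a constant $w_0>0$ such that $F_i^\eps=\eps w/2-(h^i_\alpha)^2/(2w)$ for $w\ge w_0$.
\item[(c)] $F_i-C\eps\le F_i^\eps\le s^2w/2$.
\end{itemize}
For the first inequality in (c), note that $F_i^\eps$ is within $C\eps$ of $\min_{0\le v\le s_\eps}\{\frac12(v^2+\eps)w-h^i_\alpha v\}$, and that $v\le\sqrt{v^2+\eps}\le s$.

Let $H^\eps$ and $f^\eps$ be mollifications of $H$ and $f$ at scale $\eps$. Denote by $\Ec^\eps$ the operator \eqref{HJB} built from $F_i^\eps$, $H^\eps$ and $f^\eps$. The functions $\Gamma_i^\eps$ and $H^\eps$ are infima of affine functions with bounded coefficients. So (EK) gives a solution $u^\eps$ of $\Ec^\eps[u^\eps]=0$ in $Z$ that equals $V$ on the parabolic boundary. By the Schauder estimates, it is smooth in $Z$.

\begin{lemma}\label{lem:conv}
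The functions $u^\eps$ are uniformly bounded and converge to $V$ in $Z$.
\end{lemma}

\begin{proof}
We use the comparison principle for Bellman equations with Lipschitz drift, volatility and cost: a bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution in $Z$ if it does so on the parabolic boundary \cite[Section 8]{CIL}.

By (c), $u^\eps+C\eps(T-t)$ is a supersolution of \eqref{HJB}, so $V\le u^\eps+C\eps$. By (c) and $H^\eps\le0$, we have $u^\eps\le\bar u$, where $\bar u$ solves
\[
\partial_t\bar u+\frac12\sum_i(\sigma^ix^i)^2\partial_{ii}\bar u+\sup_Z|f|+1=0
\]
with boundary datum $V$. The upper half-relaxed limit of $u^\eps$ is a subsolution of \eqref{HJB} \cite[Section 6]{CIL}. It is at most $\bar u=V$ on the parabolic boundary, hence at most $V$ in $Z$.
\end{proof}

\subsection{The gradient bound}

This step is the method of Ishii and Lions \cite{IshiiLions}, applied in one coordinate at a time.

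\begin{lemma}\label{lem:grad}
The gradients $\nabla u^\eps$ are bounded on compact subsets of $Z$, uniformly in $\eps$.
\end{lemma}

\begin{proof}
Write $u=u^\eps$, with $|u|\le M_0$, and $x=(y,x')$. Let $(\bar t,\bar x)\in Z$ be at distance more than $2\rho$ from $\partial Z$, where $\rho\le1/4$. Put $\omega(r)=r-r^2$ and $k=2M_0/\rho^2$. Take $L\ge k$ with $L\omega(\rho)\ge2M_0$. On the set where $|t-\bar t|^2+|x-\bar x|^2\le\rho^2$ and $|z-y|\le\rho$, consider
\[
u(t,z,x')-u(t,y,x')-L\omega(|z-y|)-k\big(|t-\bar t|^2+|x-\bar x|^2\big).
\]
A positive maximum would be interior and would have $z\ne y$. There, displaying only the first space variable,
\[
\partial_{11}u(z)\le-2L,\qquad\partial_{11}u(y)\ge2L-2k\ge0,\qquad\partial_{jj}u(z)-\partial_{jj}u(y)\le2k\quad(j\ne1).
\]
The values of $\partial_tu$, and those of $\nabla u$, at the two points differ by at most $2k\rho$. Subtracting the two equations and using (a) gives $0\le-(\sigma^1z)^2L+C(1+k)$. This fails for large $L$, independently of $\eps$. The function is then nonpositive, so $|\partial_1u(\bar t,\bar x)|\le L$. The other coordinates are treated in the same way.
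\end{proof}

\subsection{The second derivative bound}

\begin{lemma}\label{lem:hess}
Let $\mathcal B\subset Z$ be a closed ball of $\R^{1+N}$ with radius $2\delta\le2$. Suppose that $|\partial_iu^\eps|\le L$ and $|\partial_if^\eps|\le L$ on $\mathcal B$. Then $\partial_{ii}u^\eps\le\exp(C_L/\delta^2)$ at the center of $\mathcal B$, where $C_L$ depends only on $L$, $Z$ and the data.
\end{lemma}

\begin{proof}
Take $i=1$, and write $u=u^\eps$ and $h=h^1_\alpha$.

\textbf{Step 1: the barrier.} Put $A=\sqrt{2L}+1$ and $A_1=A+2$. For $\zeta,r\in(0,1]$, define
\[
\Lambda:=\log\big(1+e^{A/\zeta}\sqrt r\big),\qquad\vartheta:=1-e^{-\Lambda},\qquad g:=\zeta\Lambda,\qquad\Psi(\zeta,r):=\int_0^rg(\zeta,s)^2ds.
\]
Setting $\Psi(0,r)=A^2r$ and $\Psi(\zeta,0)=0$ extends $\Psi$ continuously to $[0,1]^2$. Since $\Lambda=-\log(1-\vartheta)$ and $\zeta(1+\Lambda)\le A_1$,
\begin{equation}\label{b1}
\vartheta+\vartheta^2/2\le\Lambda\le\vartheta(1+\Lambda)\le A_1\vartheta/\zeta.
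\end{equation}
With subscripts denoting derivatives, direct computation gives
\[
\Psi_r=\zeta^2\Lambda^2,\qquad r\Psi_{rr}=\zeta^2\Lambda\vartheta,\qquad g_\zeta=\Lambda-\frac{A\vartheta}\zeta,\qquad g_{\zeta\zeta}=\frac{A^2\vartheta(1-\vartheta)}{\zeta^3}.
\]
We have $g\le A_1$, $|g_\zeta|\le A_1\vartheta/\zeta$ and $\Lambda(1-\vartheta)\le1$. Since $\vartheta$ increases with $r$, it follows that
\begin{equation}\label{b2}
|\Psi_\zeta|\le2A_1^2\,r\vartheta/\zeta,\qquad\Psi_{\zeta\zeta}\le4A_1^2\,r/\zeta^2.
\end{equation}
Let $\kappa\in(0,1)$ be a small constant, depending only on $L$, $Z$ and the data. From now on $\zeta=\zeta(t,x)$ is $c\kappa\delta^2$ times the square of a standard cutoff, equal to $1$ at the center of $\mathcal B$ and supported in the concentric closed ball $\mathcal B'$ of radius $\delta$. For a small dimensional constant $c>0$,
\begin{equation}\label{cut}
0\le\zeta\le\kappa\delta,\qquad|\partial_t\zeta|+|\nabla\zeta|+|\nabla^2\zeta|\le\kappa,\qquad|\nabla\zeta|^2\le\kappa\zeta.
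\end{equation}
We claim that, on $\mathcal B'\times[0,\delta]$,
\begin{equation}\label{claim}
B(t,x,r):=u(t,x+re_1)-u(t,x)-r\,\partial_1u(t,x)\ \le\ \Psi(\zeta(t,x),r).
\end{equation}
Where $\zeta>0$ we have $\Psi\le\zeta^2e^{2A/\zeta}r^2/2$. So the lemma follows from \eqref{claim} by letting $r\downarrow0$ at the center.

\textbf{Step 2: a positive maximum forces large curvature.} Suppose that $B-\Psi$ has a positive maximum at $(t,x,r)$. Since $B\le2Lr$, we have $r>0$ and $\zeta>0$ there. As $r$ can be decreased, $g^2=\Psi_r\le B_r\le2L$. Hence
\[
\vartheta/\sqrt r=e^{(A-g)/\zeta}\ge e^{1/\zeta}.
\]
In particular $r\le e^{-2/\zeta}<\zeta\le\delta$, so the maximum is interior in all variables. Put
\[
w:=\partial_{11}u(t,x),\qquad\tilde w:=\partial_{11}u(t,x+re_1),\qquad\bar w:=\Psi_{rr}.
\]
The second-order condition in $r$ gives $\tilde w\le\bar w$. If $\kappa\le1/w_0$, then also
\[
\bar w\ge\zeta^2\vartheta^2/r\ge\zeta^2e^{2/\zeta}\ge1/\zeta\ge w_0.
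\]
The first-order conditions in $r$ and $x^1$ read $B_r=\Psi_r$ and $B_r-rw=\Psi_\zeta\partial_1\zeta$. Together with \eqref{b1}--\eqref{cut} and $1/\zeta\le\bar w$, they imply, for $\kappa\le1/(8A_1^2)$,
\begin{equation}\label{gap}
w\ \ge\ \frac\Lambda\vartheta\,\bar w-\frac{2A_1^2\kappa\vartheta}\zeta\ \ge\ \Big(1+\frac\vartheta4\Big)\bar w.
\end{equation}

\textbf{Step 3: the equation for the remainder.} Set $a_j:=\partial_wF_j^\eps(x^j,\partial_{jj}u(t,x))$ and
\[
\Lc:=\partial_t+\sum_ja_j\partial_{jj}+\nabla H^\eps(\nabla u(t,x))\cdot\nabla.
\]
This operator acts on $(t,x)$. Its coefficients are bounded uniformly in $\eps$, and $a_j\ge0$. We expand the identity
\[
\Ec^\eps[u](t,x+re_1)-\Ec^\eps[u](t,x)-r\,\partial_1\big(\Ec^\eps[u]\big)(t,x)=0.
\]
The terms with $H^\eps$, and those with $F_j^\eps$ for $j\ne1$, are bounded above by the corresponding terms of $\Lc B$, by concavity. The terms with $f^\eps$ contribute at most $2Lr$. By (b), $F_1^\eps$ does not depend on its first argument near the value $w$. We obtain
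\[
0\le\Lc B+R(\tilde w)+2Lr,\qquad R(\xi):=F_1^\eps(x^1+r,\xi)-F_1^\eps(x^1,w)-a_1(\xi-w).
\]
The function $R$ is concave and $R'(w)=0$, so it is nondecreasing on $(-\infty,w]$. By \eqref{gap}, $1-\bar w/w\ge\vartheta/5$. Using (b) and \eqref{b1}, we deduce
\[
R(\tilde w)\le R(\bar w)=-\frac{h^2}{2\bar w}\Big(1-\frac{\bar w}w\Big)^2\le-\frac{h^2r\vartheta}{50\zeta^2\Lambda}\le-\frac{h^2}{50A_1}\,\frac r\zeta.
\]
On the other hand, at the maximum, \eqref{b2} and \eqref{cut} give
\[
\Lc B\le\Psi_\zeta\,\Lc\zeta+\Psi_{\zeta\zeta}\sum_ja_j(\partial_j\zeta)^2\le CA_1^2\kappa\,\frac r\zeta.
\]
Finally $2Lr\le2L\kappa\,r/\zeta$. Altogether $h^2/(50A_1)\le(CA_1^2+2L)\kappa$, which is false for small $\kappa$. This proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:semi}]
Choose $Z$ containing the given point, and a smaller cylinder around that point with closure in $Z$. By Lemmas \ref{lem:grad} and \ref{lem:hess}, $\partial_{ii}u^\eps\le M$ on the smaller cylinder, for all $i$ and all small $\eps$. Concavity of $u^\eps-\frac M2(x^i)^2$ in $x^i$ passes to the limit by Lemma \ref{lem:conv}.
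\end{proof}

\end{document}
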